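# Regularity and stability of boundary arcs through a singular point for optimal control problems with pure state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth optimal control problems with control-affine dynamics, a cost strongly convex in the control, and several pure state constraints of arbitrary orders. On an arc with as many active constraints as controls, the usual linear independence condition says that a determinant does not vanish. We ask what happens at a simple zero of this determinant. The answer depends on a real index $\kappa$ and on the highest order $q$ of the active constraints. We assume that $\kappa$ is not an integer and that all active constraints of order $q$ take part in the linear dependence. There is then a critical interval, equal to $(-q,q+1)$ or $(-q-1,q+2)$ according to the signs in the dependence relation. If $\kappa$ lies in it, the control and the multipliers are smooth. Otherwise their expansions may contain a noninteger power of time.

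We then perturb a qualified strict local solution along which linear independence fails nowhere else, the constraints being inactive at the endpoints. Inside the critical interval, a generic small perturbation of the cost breaks the arc. Outside it, under strict complementarity at the singular point, the arc survives all small perturbations that preserve the class of problems and the orders. In particular, for every order there is an open set of problems having a locally optimal control that is not smooth in the interior of a boundary arc.

*MSC:* 49K15; 49K40; 49N60

*Keywords:* Optimal control; State constraint; Higher order; Linear independence condition; Singular point; Structural stability

## 1. Introduction

The subject of this paper is the behavior of an optimal trajectory at an isolated time where its active state constraints cease to be independent. The dynamics is affine in the control, the cost is strongly convex in the control, and the constraints have arbitrary finite orders $q_i$.

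The regularity theory of state-constrained problems rests on the linear independence of the gradients $g^{(q_i)}_{i,u}$ of the active constraints. This condition underlies the junction conditions of Jacobson, Lele and Speyer [10], the analysis of Maurer [12], the Lipschitz regularity theorem of Hager [8], and sensitivity results such as [11]. Bonnans and Hermant [2] treat several constraints of arbitrary orders under it. They prove in particular that the control and the multipliers are smooth on the interior of each arc, so that singularities are confined to junction points. The integer contact exponents at junctions were recently exploited numerically by Trélat and Mortari [17]. For first-order constraints, Lipschitz continuity of the control is also known under positive linear independence [14].

Suppose that the number of active constraints equals the number of controls, as on every boundary arc of a problem with one control and one constraint. Linear independence then means that the determinant of a square matrix does not vanish along the arc. A simple zero of a function of time is not removed by small perturbations, so the condition cannot be justified by a simple appeal to genericity. This raises three questions. Can an optimal boundary arc pass through such a zero? How regular is it there? Does it still do so when the problem is perturbed? To our knowledge they have not been studied.

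We answer them in terms of an index $\kappa$, computed from the dynamics and the constraints along the trajectory. Theorem 3.1 gives the regularity of the control and of the multipliers. Theorem 4.1 shows that the same threshold separates the arcs that persist from those that break. It needs no second-order sufficient condition and no finiteness of the set of junction points, and it covers all orders. Table 1 summarizes the case of one constraint. Thus linear independence can fail in a stable way, and the interior smoothness proved in [2] can fail with it.

| index | singular term of the control | singular term of the multiplier density | boundary arc |
|---|---|---|---|
| $\kappa<-q$ | none | $\lvert t-\tau\rvert^{-\kappa-1-q}$ | persists |
| $-q<\kappa<q+1$ | none | none | generically broken |
| $\kappa>q+1$ | $\lvert t-\tau\rvert^{\kappa-1}$ | $\lvert t-\tau\rvert^{\kappa-2-q}$ | persists |

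Table 1. One control, one constraint of order $q$, and $\kappa\notin\mathbb Z$. The last column holds under the assumptions of Theorem 4.1.

The singular motion of the *state* at such a point is well known in other settings. It occurs in output tracking [9,16] and, for mixed constraints, in time-optimal path following [13]. The index $\kappa$ is the classical eigenvalue ratio of a folded singularity, see e.g. [15]. What is new here is the role of the inequality: the multiplier has to be a finite nonnegative measure, and this produces a threshold depending on the order. Two of our tools adapt known methods, namely the parameterization of invariant manifolds [4] and the energy method for free boundaries [1].

Section 2 sets up the problem and defines the index. Section 3 contains the regularity result, and Section 4 the stability analysis. Section 5 gives polynomial examples of every order and every noninteger index. A lemma on Fuchsian systems is proved in Appendix A.

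## 2. Framework

We consider the problem

$$(\mathcal P)\qquad \min_{u\in L^\infty(0,T;\mathbb R^m)} J(u):=\int_0^T\ell(u,y)\,\mathrm dt+\phi(y(T))$$

subject to

$$\dot y=f(u,y),\quad y(0)=y_0\in\mathbb R^n,\qquad g_i(y(t))\le0\ \text{ on }[0,T],\quad i=1,\dots,r.\tag{2.1}$$

Subscripts $u$ and $y$ denote derivatives. Set $g_i^{(0)}:=g_i$ and $g_i^{(j)}:=g^{(j-1)}_{i,y}f$. The *order* $q_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$. We assume throughout:

**(A0)** The data are $C^\infty$, $f$ is affine in $u$, $\ell_{uu}\ge\alpha_0\,\mathrm{Id}$ for some $\alpha_0>0$, and all orders are finite.

Time-dependent data are covered by appending $t$ to the state.

Given a feasible trajectory $(u,y)$, let $\Delta_i:=\{t:\ g_i(y(t))=0\}$ and $I(t):=\{i:\ t\in\Delta_i\}$. An *arc* is a maximal open interval on which $I(t)$ is constant. We denote by $z_v$ the solution of $\dot z=f_yz+f_uv$, $z(0)=0$. The *linear independence condition* at time $t$ is:

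$$\text{the vectors } g^{(q_i)}_{i,u}(y(t)),\ i\in I(t),\text{ are linearly independent.}\tag{2.2}$$

Let $H:=\ell+pf$, where $p$ is a row vector. The trajectory is a *stationary point* if there are $p$ of bounded variation and finite nonnegative measures $\mathrm d\eta_i$, carried by $\Delta_i$, such that

$$-\mathrm dp=H_y\,\mathrm dt+\sum_i\mathrm d\eta_i\,g_{i,y},\qquad p(T)=\phi_y(y(T)),\qquad H_u=0\ \text{ a.e.}\tag{2.3}$$

We say that a family $\mathrm d\mu=(\mathrm d\mu_i)$ of finite signed measures, carried by the sets $\Delta_i$, *annihilates* $v$ if $\sum_i\int g_{i,y}z_v\,\mathrm d\mu_i=0$.

### 2.1. Known results

We use four facts from [2].

**(K1)** The control of a stationary point is continuous [2, Proposition 3.1(i)]. This does not require (2.2).

**(K2)** *Alternative multipliers* ([12], [2, Lemma 3.4]). On an arc with active set $I$, let

$$G(u,y):=\big(g_i^{(q_i)}\big)_{i\in I}=A(y)u+G_0(y),\qquad \Gamma(y):=\big(g_i^{(j-1)}\big)_{i\in I,\ 1\le j\le q_i}.$$

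Define successive primitives by $\mathrm d\eta_i^1=-\mathrm d\eta_i$ and $\dot\eta_i^j=-\eta_i^{j-1}$, and set

$$\zeta:=(\eta_i^{q_i})_{i\in I},\qquad p^q:=p-\sum_{i\in I}\sum_{j=1}^{q_i}\eta_i^j\,g_{i,y}^{(j-1)},\qquad H^q:=\ell+p^qf+\zeta G.\tag{2.4}$$

Then $p^q$ is Lipschitz continuous and

$$\dot y=f,\qquad-\dot p^q=H^q_y,\qquad H^q_u=0,\qquad G=0.\tag{2.5}$$

The computation is reversible, and it uses neither (2.2) nor the sign of $\mathrm d\eta$. Changing the integration constants adds a polynomial to $\zeta$. In this way one can add to $p^q$, at a given time, any combination of the rows of $\Gamma_y$. Where $A$ is square and invertible, (2.5) is a smooth differential equation for $(y,p^q)$.

**(K3)** *Normal form* [2, Lemmas 4.2, 4.4 and 4.6]. Where $A$ is square and invertible, $\Gamma_y$ has full row rank. One can locally complete $\Gamma$ to state coordinates and take $G$ as the control, and (2.3) is invariant under this change.

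**(K4)** *Controllability.* Let (2.2) hold on $[t_1,t_2]$, and let $\psi_i$ be smooth functions vanishing near $t_1$. Then some bounded $v$ supported in $[t_1,t_2]$ satisfies $g_{i,y}z_v=\psi_i$ on $\Delta_i\cap[t_1,t_2]$ for all $i$. This is [2, Lemma 2.3] on $[t_1,t_2]$. The initial inactivity assumed there only ensures compatibility with $z_v(t_1)=0$, which is automatic here. Consequently, if $\mathrm d\mu$ vanishes on $(t_2,T]$ and annihilates all $v$ supported in $[t_1,t_2]$, then it vanishes on $(t_1,T]$.

### 2.2. Singular points and assumptions

**Definition 2.1.** Let $(u,y)$ be a stationary point, and let $\tau$ belong to an arc whose active set $I$ has $m$ elements. We call $\tau$ a *simple singular point* if the $C^1$ function $t\mapsto\det A(y(t))$ has a simple zero at $\tau$. In that case $A(y(\tau))$ has corank one, and we can choose a row $\nu=(\nu_i)_{i\in I}$ and a column $e$ such that, at time $\tau$,

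$$\nu A=0,\qquad Ae=0,\qquad \nu\dot Ae=1.$$

The *index* and the *exponent* of $\tau$ are

$$\kappa:=-\nu\,G_yf_u\,e\,\big|_{t=\tau},\qquad\gamma:=\max(\kappa-1,-\kappa).\tag{2.6}$$

They do not depend on the choice of $\nu$ and $e$. Let $q:=\max_{i\in I}q_i$. Our local assumption is:

**(A1)** $\tau$ is a simple singular point, $\kappa\notin\mathbb Z$, and $\nu_i\ne0$ for all $i\in I$ with $q_i=q$.

Set $\gamma_c:=q$ if these $\nu_i$ all have the same sign, and $\gamma_c:=q+1$ otherwise. The inequality $\gamma<\gamma_c$ means that $\kappa$ lies in the *critical interval* $(-\gamma_c,\gamma_c+1)$.

The stability analysis also uses the following assumptions.

**(A2)** All constraints are inactive at times $0$ and $T$, and (2.2) holds for all $t\neq\tau$.

**(A3)** (Qualification) The only $\mathrm d\mu$ that annihilates every $v\in L^\infty$ is zero.

**(A4)** (Strict complementarity at $\tau$) For all $i\in I$, $\liminf_{t\to\tau}\dot\eta_i(t)>0$. If $\gamma<q_i+1$, then moreover $\dot\eta_i(t)\to+\infty$ as $t\to\tau$.

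Assumption (A3) is automatic when $\kappa>-q$, see Lemma 4.2. Assumption (A4) is used only when $\gamma>\gamma_c$. It then says that the dominant term of the expansion (3.7) below, which is necessarily nonnegative, is positive.

## 3. Regularity at a singular point

We first put (2.5) in Fuchsian form and describe its solutions. We then determine which of them have a measure as multiplier. Assumption (A1) holds throughout the section.

### 3.1. Fuchsian form of the optimality system

By Gaussian elimination there are invertible matrices $L(y)$ and $R(y)$, smooth near $y(\tau)$, such that

$$LAR=\operatorname{diag}(\alpha(y),\mathrm{Id}_{m-1}).$$

We choose them so that, at $y(\tau)$, the first row $L_1$ of $L$ is $\nu$ and the first column of $R$ is $e$. A feedback $u=R(y)(w,\tilde w)+u_0(y)$, with $w$ scalar, then gives

$$LG=(K,\tilde w),\qquad K(w,y)=\alpha(y)w+\beta(y).$$

System (2.5) is invariant under this feedback and under the replacement of $(G,\zeta)$ by $(LG,\zeta L^{-1})$, because the extra terms in $H^q_y$ are multiples of $H^q_u$ and $G$. Put $\tilde w=0$, denote the resulting dynamics by $F(w,y)$, and let $h:=\ell+p^qF$. With $\zeta_0$ the first component of $\zeta L^{-1}$, we obtain

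$$\dot y=F,\qquad-\dot p^q=h_y+\zeta_0K_y,\qquad h_w+\alpha\zeta_0=0,\qquad K=0.\tag{3.1}$$

Stationarity with respect to $\tilde w$ determines the other components, so that

$$\zeta=\zeta_0L_1(y)+\text{a smooth function of }(w,y,p^q).\tag{3.2}$$

Let $a:=\alpha_yF$. At time $\tau$ we have $a=\nu\dot Ae=1$, $F_w=f_ue$, $K_y=\nu G_y$ and $h_{ww}=\ell_{uu}(e,e)$. We can therefore extend the index, and with it $\gamma$, to nearby points by $\kappa:=-K_yF_w/a$.

Take $s=\alpha(y(t))$ as the independent variable, and set

$$X:=(t,y,w,p^q),\qquad \xi_1:=K_yF,\qquad\xi_2:=h_w.$$

Differentiating $K=0$ and eliminating $\zeta_0=-\xi_2/s$ gives, for $s\ne0$,

$$s\,t'=\frac sa,\qquad s\,y'=\frac{sF}a,\qquad s\,w'=-\frac{\xi_1}a,\qquad s\,(p^q)'=\frac{\xi_2K_y-s\,h_y}a.\tag{3.3}$$

We have $\partial_w\xi_1=a(1-\kappa)\neq0$, $\partial_{p^q}\xi_1=0$ and $\partial_{p^q}\xi_2=F_w\ne0$. Hence $\xi=(\xi_1,\xi_2)$ can be completed to coordinates $(\xi,\omega)$. We identify $\omega$ with the point $(0,\omega)$. The right-hand side of (3.3) vanishes when $s=0$ and $\xi=0$, and its linearization there acts on $\xi$ by

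$$B=\begin{pmatrix}\kappa-1&0\\-h_{ww}/a&-\kappa\end{pmatrix}.$$

The eigenvalues of $B$ have sum $-1$. The larger one is $\gamma$, and the other is negative.

Suppose $\gamma>0$, and let $E$ be a corresponding eigenvector of the linearization. It has no $t$ or $y$ component, and $\mathrm d\xi(E)\ne0$. If $\kappa<0$, then $\mathrm d\xi_1(E)=0$. If $\kappa>1$, then $\mathrm d\xi_1(E)=a(1-\kappa)E_w$, where $E_w$ is the $w$ component of $E$, and the second row of $B$ gives

$$\mathrm d\xi_2(E)=\frac{\kappa-1}{2\kappa-1}\,h_{ww}E_w.\tag{3.4}$$

In both cases $\mathrm d\xi_2(E)\ne0$. We normalize $E$ by $\mathrm d\xi_2(E)=-1$.

By Lemma A.1, the solutions of (3.3) that tend to $\omega$ as $s\to0^\pm$ are

$$X(s)=\Theta(s,\sigma,\omega),\qquad\sigma=c_\pm|s|^{\gamma(\omega)},\tag{3.5}$$

where $\Theta$ is smooth. If $\gamma>0$, the constants $c_\pm$ are arbitrary and $\Theta_\sigma(0,0,\omega)=E$. If $\gamma<0$, then $c_\pm=0$.

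Along such a solution we have, for every $j\ge0$,

$$\Big(-\frac{\mathrm d}{\mathrm dt}\Big)^j\zeta=\Phi^j(s,\omega)+\frac{\sigma}{s^{j+1}}\Psi^j(s,\sigma,\omega),\qquad\Psi^j(0,0,\omega)=a^j(1-\gamma)\cdots(j-\gamma)L_1,\tag{3.6}$$

with $\Phi^j$ and $\Psi^j$ smooth. For $j=0$ this follows from (3.2), since $\xi_2(\Theta)$ vanishes at $s=\sigma=0$ and its $\sigma$-derivative there is $-1$. For the induction step, apply $\mathrm d/\mathrm dt=a(\partial_s+\gamma\sigma s^{-1}\partial_\sigma)$, and split each smooth function of $(s,\sigma)$ into its value at $\sigma=0$ and a multiple of $\sigma$.

### 3.2. Regularity of the control and of the multipliers

**Theorem 3.1.** *Let $(u,y)$ be a stationary point satisfying* (A0)–(A1). *Then $\mathrm d\eta$ has no atom at $\tau$, and the following holds.*

(i) *If $\gamma<\gamma_c$, then $u$ and $\eta$ are $C^\infty$ in a neighborhood of $\tau$.*

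(ii) *If $\gamma>\gamma_c$, there are functions $\bar u$ and $\bar\mu_i$, of class $C^\infty$ near $\tau$, and constants $c_\pm$ such that, for $i\in I$ and $t\to\tau^\pm$,*

$$\dot\eta_i(t)=\bar\mu_i(t)+c_\pm(1-\gamma)\cdots(q_i-\gamma)\frac{|t-\tau|^\gamma}{(t-\tau)^{q_i+1}}\big(\nu_i+o(1)\big).\tag{3.7}$$

*If $\kappa<0$, then $u=\bar u$. If $\kappa>0$, then*

$$u(t)=\bar u(t)-\frac{(2\kappa-1)\,c_\pm}{(\kappa-1)\,\ell_{uu}(e,e)}\,|t-\tau|^{\kappa-1}\big(e+o(1)\big).\tag{3.8}$$

**Proof.** By (K1) and (K2), $X$ is continuous at $s=0$ and solves (3.3) for small $s\ne0$. Hence $sX'$ has a limit, and this limit is zero because $X$ is bounded. Since $K_y\neq0$, it follows that $\xi=0$ at $s=0$. Therefore (3.5) holds, with the same $\omega$ on both sides.

The density $\dot\eta_i$ is component $i$ of (3.6) with $j=q_i$. Suppose that $c_+$ or $c_-$ is nonzero. For $q_i=q$, the second term of (3.6) is then of exact order $|s|^{\gamma-1-q}$ on that side, by (A1). As $\mathrm d\eta_i$ is a finite measure, $\gamma>q$. If moreover $\gamma<q+1$, this term is unbounded and its sign is a fixed sign times that of $\nu_i$. As $\mathrm d\eta\ge0$, the $\nu_i$ with $q_i=q$ must then have the same sign. Thus $\gamma>\gamma_c$.

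If $c_\pm=0$, then $X$ and $\zeta$ are smooth across $\tau$. This proves (i). If $\gamma>q$, then (3.6) with $j=q_i-1$ shows that $\eta_i^1$ is continuous at $\tau$. So there is no atom in either case.

For (ii), let $\bar u$ and $\bar\mu_i$ be the control and the densities of the smooth solution $\Theta(s,0,\omega)$, as functions of its own time. By (A.2), the $t$ component of $\Theta$ is constant on $\{s=0\}$. Hence the times of the two solutions at a given $s$ differ by $O(|s\sigma|)$. Since $s\sim t-\tau$, (3.7) follows from (3.6), and (3.8) follows from (3.4)–(3.5).

Finally, the first three equations of (3.3) form a closed system, to which Lemma A.1 applies with $B=\kappa-1$. If $\kappa<0$, it has only one solution with the given limit, so $u=\bar u$. □

**Remark 3.2.** The sign of $\mathrm d\eta$ was not used to obtain (3.5), nor to show that $c_\pm=0$ when $\gamma<q$.

## 4. Stability of the boundary arc

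### 4.1. Perturbations and main result

A *perturbed problem* is a problem satisfying (A0), with the same horizon, dimensions and orders as $(\mathcal P)$. Convergence of problems means convergence of $y_0$ and $C^\infty$ convergence of the data on compact sets. For $\varphi\in C^\infty([0,T]\times\mathbb R^n)$, we denote by $(\mathcal P_\varphi)$ the problem in which $\ell$ is replaced by $\ell+\varphi(t,y)$.

Let $u$ be a *strict local solution*, that is, the unique minimizer of $(\mathcal P)$ in a small closed ball $\mathcal B$ of $L^\infty$ centered at $u$. By a *solution* of a perturbed problem we mean a minimizer in $\mathcal B$.

**Theorem 4.1.** *Let $(u,y)$ be a stationary point and a strict local solution, satisfying* (A0)–(A3). *Every perturbed problem close enough to $(\mathcal P)$ has solutions. They are local solutions and stationary points, and they tend uniformly to $u$ as the problem tends to $(\mathcal P)$. Along each of them, $\det A$ has exactly one zero $\tau'$ near $\tau$, and this zero is simple. Moreover:*

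(i) *(Persistence) Let $\gamma>\gamma_c$ and let* (A4) *hold. There is a neighborhood of $\tau$ on which all constraints of $I$ are active, for every solution of every perturbed problem close enough to $(\mathcal P)$. The index of $\tau'$ is close to $\kappa$, and each of the coefficients $c_\pm$ that is nonzero remains nonzero.*

(ii) *(Breaking) Let $\gamma<\gamma_c$. For all $\varphi$ in a residual subset of a neighborhood of $0$, no solution of $(\mathcal P_\varphi)$ has all constraints of $I$ active on a neighborhood of $\tau'$.*

If the densities $\dot\eta_i$, $i\in I$, are positive on the arc, Lemma 4.4 shows that the breaking in (ii) is localized. On any compact part of the arc not containing $\tau$, the constraints remain active for small $\varphi$.

### 4.2. Convergence of the perturbed solutions

**Lemma 4.2.** *If a stationary point satisfies* (A0)–(A2) *and $\kappa>-q$, then* (A3) *holds.*

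**Proof.** Let $\mathrm d\mu$ annihilate every $v$. By (K4), it vanishes on $(\tau,T]$. Let $\pi$ solve $-\mathrm d\pi=\pi f_y\,\mathrm dt+\sum_i\mathrm d\mu_i\,g_{i,y}$ with $\pi(T)=0$. Integration by parts gives $\pi f_u=0$, so $(p+\pi,\eta+\mu)$ satisfies (2.3).

Choose the same integration constants to the right of $\tau$ for both sets of multipliers. By Remark 3.2 we obtain two solutions of the form (3.5), with the same $(u,y)$ and the same $\omega$. They also have the same $c_-$. Indeed $c_-=0$ if $-q<\kappa<1$, while for $\kappa>1$ it is determined by the control, since $E_w\neq0$. Hence $\mathrm d\mu$ vanishes near $\tau$. By (K4) and (A2), it vanishes everywhere. □

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, let $(\mathcal P_k)\to(\mathcal P)$. For large $k$, $(\mathcal P_k)$ has solutions. Any sequence $u_k$ of solutions converges uniformly to $u$. For large $k$, $u_k$ is a stationary point with multipliers $(p_k,\eta_k)$ such that $\mathrm d\eta_k\rightharpoonup\mathrm d\eta$ weakly\*, and $p_k(t)\to p(t)$ whenever $t$ is not an atom of $\mathrm d\eta$.*

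**Proof.** By (A3) and the Hahn–Banach theorem, there is $\bar v$ with $g_{i,y}z_{\bar v}<0$ on $\Delta_i$ for all $i$. For small $\theta>0$, the control $u+\theta\bar v$ is strictly feasible, and hence feasible for $(\mathcal P_k)$ when $k$ is large.

By (A0), the state is continuous and the cost is lower semicontinuous for weak\* convergence in $\mathcal B$, jointly with the data. Therefore solutions exist, and every weak\* cluster point of $(u_k)$ minimizes $(\mathcal P)$ in $\mathcal B$. Thus $u_k\rightharpoonup u$, the states converge uniformly, and the costs converge. By strong convexity, $u_k\to u$ in $L^2$.

Fix a small $\theta>0$. The constraints linearized at $u_k$ in the direction $u+\theta\bar v-u_k$ are negative, uniformly in $t$ and in large $k$. This is Robinson's condition for the problem restricted to $\mathcal B$. Hence there are multipliers $(p_k,\eta_k)$ [3, Section 3.1], and $u_k(t)$ minimizes the Hamiltonian over a ball centered at $u(t)$.

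Testing the optimality condition in the same direction bounds the mass of $\mathrm d\eta_k$. Every weak\* cluster point is a multiplier for $u$, and so equals $\mathrm d\eta$ by (A3). The convergence of $p_k$ follows from the costate equation.

If $q_i=1$, then $\eta_i$ is continuous. At $\tau$ this follows from Theorem 3.1. At other times it follows from (A2), since taking jumps in $H_u=0$ gives $\sum_{q_i=1}[\eta_i]\,g^{(1)}_{i,u}=0$. For these $i$, the monotone functions $\eta_{k,i}$, normalized to vanish at $T$, therefore converge uniformly.

Since $g_{i,y}f_u=0$ for $q_i>1$, the functions $p_kf_u+\sum_{q_i=1}\eta_{k,i}\,g^{(1)}_{i,u}$, formed with the data of $(\mathcal P_k)$, are uniformly Lipschitz. It follows that $p_kf_u\to pf_u$ uniformly. By strong convexity, $u_k\to u$ uniformly. In particular $u_k$ is interior to $\mathcal B$ for large $k$, and (2.3) holds. □

This proves the assertions of Theorem 4.1 that precede (i), since $\det A$ converges in $C^1$ as a function of time.

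### 4.3. Persistence away from the singular point

**Lemma 4.4.** *In the setting of Lemma 4.3, let $t_0\ne\tau$ be a point of the arc such that $\dot\eta_i(t_0)>0$ for all $i\in I$. Then there is a neighborhood of $t_0$ on which all constraints of $I$ are active along $u_k$, for large $k$.*

**Proof.** We use the normal form (K3) for $(\mathcal P_k)$ and omit the index $k$. Write $x_i=g_i(y)\le0$, $\mathbf x=(x_i^{(j)})_{j<q_i}$ and $v_i=x_i^{(q_i)}$. Both $\mathbf x$ and $v$ tend to $0$ uniformly near $t_0$.

Let $y_N$ be the remaining coordinates, with dynamics $f_N$ and costate $p_N$. Set $Y=(y_N,p_N)$ and $\mathcal L(v,\mathbf x,Y)=\ell+p_Nf_N$, which is strongly convex in $v$. By (2.3), $Y$ solves a smooth equation $\dot Y=\mathcal N(v,\mathbf x,Y)$, and

$$\int\sum_{j=0}^{q_i}\mathcal L_{x_i^{(j)}}\,\psi^{(j)}\,\mathrm dt+\int\psi\,\mathrm d\eta_i=0\tag{4.1}$$

for all $\psi\in W^{q_i,\infty}$ supported near $t_0$.

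Let $\bar Y$ solve $\dot{\bar Y}=\mathcal N(0,0,\bar Y)$ with $\bar Y(t_0)=Y(t_0)$, and let a bar denote evaluation at $(0,0,\bar Y)$. The functions

$$\mu_i:=-\sum_{j=0}^{q_i}\Big(-\frac{\mathrm d}{\mathrm dt}\Big)^j\bar{\mathcal L}_{x_i^{(j)}}$$

converge uniformly to the unperturbed densities. So they are bounded below by a positive constant on $V_{\rho_0}$, where $V_\rho:=[t_0-\rho,t_0+\rho]$, for small $\rho_0$ and large $k$.

Set $\mathcal E(\rho):=\int_{V_\rho}(|v|^2+\sum_i|x_i|)\,\mathrm dt$. For $\rho_0/2\le\rho-\delta<\rho\le\rho_0$, take a cutoff $0\le\chi\le1$ supported in $V_\rho$, equal to $1$ on $V_{\rho-\delta}$, with $|\chi^{(j)}|\le C\delta^{-j}$. With $\psi=\chi x_i$, the last integral in (4.1) vanishes, and we get

$$\sum_{i,j}\int\big(\mathcal L_{x_i^{(j)}}-\bar{\mathcal L}_{x_i^{(j)}}\big)(\chi x_i)^{(j)}\,\mathrm dt+\sum_i\int\mu_i\,\chi\,|x_i|\,\mathrm dt=0.$$

Let $\|\cdot\|$ be the norm of $L^2(V_\rho)$. Gronwall's lemma gives $\|Y-\bar Y\|\le C\rho_0(\|v\|+\|\mathbf x\|)$. We use strong convexity on the terms containing $\chi v_i$, and Lipschitz bounds on the others. This yields

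$$\mathcal E(\rho-\delta)\le C\rho_0\|v\|^2+C\delta^{-q}\|\mathbf x\|\,(\|v\|+\|\mathbf x\|),$$

with $C$ independent of $\rho_0$ and $k$. Fix $\rho_0$ such that $C\rho_0\le1/4$.

For $j<q_i$, the Gagliardo–Nirenberg inequality reads

$$\|x_i^{(j)}\|\le C'\big(\|v_i\|^{\theta}\|x_i\|_{L^1}^{1-\theta}+\|x_i\|_{L^1}\big),\qquad\theta=\frac{2j+1}{2q_i+1}.$$

When $\mathcal E(\rho_0)\le1$, it gives $\|\mathbf x\|\le C'\mathcal E(\rho)^{1/2+b}$ with $b=1/(2q+1)$. Hence

$$\mathcal E(\rho-\delta)\le\tfrac14\mathcal E(\rho)+C''\delta^{-q}\mathcal E(\rho)^{1+b}.$$

Choose $\delta_l=\delta_02^{-lb/q}$ with $\sum_{l\ge0}\delta_l=\rho_0/2$, and set $\rho_{l+1}=\rho_l-\delta_l$. For large $k$ we have $C''\delta_0^{-q}\mathcal E(\rho_0)^b\le1/4$. By induction, $\mathcal E(\rho_l)\le2^{-l}\mathcal E(\rho_0)$. Therefore $\mathcal E(\rho_0/2)=0$. □

### 4.4. Proof of Theorem 4.1(i)

It suffices to treat a sequence as in Lemma 4.3. We construct an extremal of $(\mathcal P_k)$ that stays on the boundary across the singular point, and show that it coincides with $u_k$.

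Fix $\Lambda>0$ and points $t_-<\tau<t_+$ of the arc such that $\dot\eta_i>0$ on $[t_-,t_+]\setminus\{\tau\}$ for $i\in I$, and

$$\Lambda>C_0,\qquad C_0(t_+-t_-)<\alpha_0/2.\tag{4.2}$$

Here $C_0$ is the constant in (4.4) below. It depends only on the data, on bounds for $(u,y,p)$, and on the mass of $\mathrm d\eta$. Normalize the alternative multipliers of $(u,y)$ by $\eta_i^j(t_+)=0$.

*Step 1: a family of extremals.* Let $Z:=\{X:\ \xi=0,\ \alpha=\beta=0\}$. At the singular point, $\alpha_yF\ne0$, $K_yF=0$ and $K_y\ne0$. So $\alpha_y$ and $\beta_y$ are independent, and $Z$ is a manifold of dimension $2n-2$.

For $\omega\in Z$, a solution (3.5) satisfies $\frac{\mathrm d}{\mathrm ds}\alpha(y)=1$, and hence $\alpha(y)=s$. It then satisfies $\frac{\mathrm d}{\mathrm ds}K=0$, and hence $K=0$. It therefore solves (2.5). Extending it by the regular flow, we obtain solutions $(u_\vartheta,y_\vartheta,p^q_\vartheta,\zeta_\vartheta)$ of (2.5) on $[t_-,t_+]$. They depend on the $2n$ parameters $\vartheta=(\omega,c_-,c_+)$, taken near the values that give $(u,y)$.

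The same construction applies to $(\mathcal P_k)$. By Lemma A.1, the functions $\Phi^j,\Psi^j$ with $j\le q$ converge uniformly as $k\to\infty$, and the values at $t_\pm$ converge in $C^1$ as functions of $\vartheta$.

Since $\gamma>q$, (3.6) shows that $\zeta_{\vartheta,i}\in W^{q_i,1}$. So (2.4) defines classical multipliers, whose masses depend continuously on $\vartheta$ and on the data. Their densities are positive. Indeed, near $\tau$, (A4) says that $\Phi_i^{q_i}(0,\omega)>0$ if $\gamma>q_i+1$, and that $c_\pm(\pm1)^{q_i+1}\Psi_i^{q_i}(0,0,\omega)>0$ otherwise. Both conditions are open. Away from $\tau$, positivity follows from continuous dependence for the regular flow.

*Step 2: matching.* Consider the following square system in $\vartheta$ and a row vector $\lambda$:

$$\begin{aligned}&\Gamma(y_\vartheta(t_-))=0,\\&p^q_\vartheta(t_-)+\lambda\,\Gamma_y(y_\vartheta(t_-))+\Lambda\big(y_\vartheta(t_-)-y_k(t_-)\big)^\top=p_k(t_-),\\&p^q_\vartheta(t_+)=p_k(t_+).\end{aligned}\tag{4.3}$$

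Its limit as $k\to\infty$ is solved by the unperturbed extremal, with $\lambda=(\eta_i^j(t_-))$. We claim that the Jacobian is invertible there.

Let $(\delta\vartheta,\delta\lambda)$ lie in its kernel, and let $(v,z,\pi,\delta\zeta)$ be the corresponding variation of $(u,y,p^q,\zeta)$ at fixed $t\neq\tau$. By (3.5), the variation of $X$ at fixed $s$ tends to $\delta\omega$ from both sides. Also $\dot X$ is continuous at $\tau$, because $\gamma>1$. Hence $(v,z,\pi)$ is continuous at $\tau$.

Linearizing (2.5) gives

$$\frac{\mathrm d}{\mathrm dt}(\pi z)=-D^2_{(u,y)}H^q\big((v,z),(v,z)\big).$$

Linearizing (4.3) gives $\pi(t_+)=0$ and, at $t_-$, $\pi z=-\Lambda|z|^2-\lambda\Gamma_{yy}(z,z)$. We integrate over $[t_-,t_+]$ and use $\|z\|_\infty\le C(|z(t_-)|+\|v\|_1)$. The result is

$$\frac{\alpha_0}2\|v\|_2^2+\Lambda|z(t_-)|^2\le C_0\big(|z(t_-)|^2+(t_+-t_-)\|v\|_2^2\big).\tag{4.4}$$

By (4.2), $v=0$ and $z=0$. In particular, variations at fixed $t$ and at fixed $s$ agree.

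Now $\pi$ solves a homogeneous linear equation on each side of $\tau$. It vanishes on $(\tau,t_+]$, so $\delta\omega=0$ and $\delta c_+=0$. At $t_-$ it is a combination of the rows of $\Gamma_y$. By (K2) and uniqueness, on $[t_-,\tau)$ it comes from a change of integration constants, so $\delta\zeta$ is a polynomial in $t$ there. On the other hand, (3.6) gives

$$\delta\zeta=\delta c_-\,|s|^\gamma s^{-1}(\nu+o(1)).$$

Since $\gamma\notin\mathbb Z$, we get $\delta c_-=0$. Finally $\delta\lambda=0$ by (K3), which proves the claim.

Consequently, for large $k$, (4.3) has a solution $(\vartheta_k,\lambda_k)$ converging to the unperturbed one. Let $(\hat u,\hat y,\hat p,\hat\eta)$ be the corresponding extremal, with its classical multipliers. Since $G=0$ and $\Gamma(\hat y(t_-))=0$, all constraints of $I$ are active along it.

*Step 3: coincidence.* Let $(u^1,y^1,p^1,\eta^1)$ be either this extremal or $(u_k,y_k,p_k,\eta_k)$, and let $(u^1+v,y^1+z)$ be the other trajectory. Feasibility gives $g_{i,y}z\le C|z|^2$ on the support of $\mathrm d\eta^1_i$. Expanding the Hamiltonian and integrating $p^1\dot z$ by parts, we obtain

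$$\int_{t_-}^{t_+}\big(\ell(u^1+v,y^1+z)-\ell(u^1,y^1)\big)\mathrm dt+\big[p^1z\big]_{t_-}^{t_+}\ge\frac{\alpha_0}4\|v\|_2^2-C\|z\|_\infty\big(\|v\|_1+\|z\|_\infty\big).$$

Add the two inequalities. With $v=\hat u-u_k$, $z=\hat y-y_k$ and $\pi=\hat p-p_k$, this gives

$$\frac{\alpha_0}2\|v\|_2^2\le\pi z(t_-)-\pi z(t_+)+2C\|z\|_\infty\big(\|v\|_1+\|z\|_\infty\big).$$

By (4.3) and (2.4), the rows $\pi(t_+)$ and $\pi(t_-)+\Lambda z(t_-)^\top$ are combinations of the rows of $\Gamma_y$, with coefficients tending to $0$. By Lemma 4.4, $\Gamma(y_k(t_\pm))=0$, so $\Gamma_yz=O(|z|^2)$ at $t_\pm$. Hence (4.4) holds again for large $k$, and $(u_k,y_k)=(\hat u,\hat y)$ on $[t_-,t_+]$.

It remains to compare the multipliers. Normalize the alternative multipliers of $u_k$ by $\eta^j_{k,i}(t_+)=0$. As at the end of Step 2, their difference with those of $\vartheta_k$ vanishes to the right of $\tau'$, and to the left the difference of the $\zeta$'s is a polynomial. By (3.6) the coefficients $c_\pm$ are then the same. The remaining assertions follow from the convergence of $\vartheta_k$. □

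### 4.5. Proof of Theorem 4.1(ii)

We use a perturbation that does not change the cost of any crossing solution, but is incompatible with a smooth multiplier.

*Step 1: a hypersurface containing all crossing solutions.* Let $\Sigma:=\{y:\ \alpha=\beta=0\}$. For $y\in\Sigma$ near $y(\tau)$, the equation $\xi_1=0$ determines $w$ near $w(\tau)$. By Lemma A.1, the equations for $(y,w)$ in (3.3) have exactly one smooth solution through this point, and it depends smoothly on $y\in\Sigma$.

Since $F$ is not tangent to $\Sigma$, these solutions sweep out a smooth hypersurface $S=\{\psi=0\}$ near $y(\tau)$, with $\psi_y\ne0$. It does not depend on the cost. On $\Sigma$, the row $K_y$ annihilates both $T\Sigma$ and $F$, so $\psi_y$ is proportional to $K_y$ there. We extend $\psi$ smoothly to $\mathbb R^n$.

Fix a small neighborhood $V$ of $\tau$. By Lemma 4.3, there is an open neighborhood $\mathcal O$ of $0$ such that, for $\varphi\in\mathcal O$, all solutions of $(\mathcal P_\varphi)$ are stationary and as close to $u$ as we wish. They then satisfy (2.2) for $t\ne\tau'$. Suppose that such a solution has $I$ active on an interval of $V$ containing $\tau'$ in its interior. Then (A1) and $\gamma<\gamma_c$ hold at $\tau'$. By Theorem 3.1(i), its state lies in $S$ on that interval.

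For rational $t_0$ and $\delta>0$ with $[t_0-2\delta,t_0+2\delta]\subset V$, let $\mathcal C(t_0,\delta)$ be the set of $\varphi\in\mathcal O$ for which some solution has $I$ active on this interval and $|\tau'-t_0|\le\delta$. This set is closed in $\mathcal O$, because weak\* limits of solutions are solutions and the states converge uniformly. There are countably many such sets, so it suffices to show that each has empty interior.

*Step 2: the perturbation.* Let $\varphi\in\mathcal C(t_0,\delta)$, with corresponding solution $(u',y')$. Take a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in $(t_0+\delta,t_0+2\delta)$. Suppose that $\varphi+\varepsilon\chi(t)\psi(y)$ belongs to $\mathcal C(t_0,\delta)$ for some $\varepsilon\ne0$.

By Step 1, the added term vanishes both along $y'$ and along the corresponding solution of the new problem. Hence $u'$ solves the new problem too, and is stationary for both problems.

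The difference of the two multipliers annihilates every $v$ supported to the right of $\operatorname{supp}\chi$. By (K4), the multipliers agree there. With the same integration constants, the difference $(\pi,\delta\zeta)$ of the alternative multipliers vanishes there and satisfies

$$-\dot\pi=\pi f_y+\delta\zeta\,G_y+\varepsilon\chi\psi_y,\qquad\pi f_u+\delta\zeta\,A=0.$$

Let $(v,z)$ be any solution of $\dot z=f_yz+f_uv$, $Av+G_yz=0$ on $(\tau',t_0+2\delta)$. Then $\frac{\mathrm d}{\mathrm dt}(\pi z)=-\varepsilon\chi\psi_yz$. For $t$ between $\tau'$ and $\operatorname{supp}\chi$, it follows that

$$\pi(t)z(t)=\varepsilon\int\chi\,\psi_yz.$$

The hypersurface $S$ is invariant under the dynamics with $G=0$, so $\psi_yz$ vanishes either identically or nowhere. Since $z(t)$ is arbitrary, $\pi(t)$ is a *nonzero* multiple of $\psi_y(y'(t))$.

By continuity, $\pi(\tau')$ is a multiple of $K_y$. Both extremals satisfy $h_w=0$ at $\tau'$, so $\pi(\tau')F_w=0$. Since $K_yF_w\ne0$, we get $\pi(\tau')=0$.

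Near $\tau'$ the two problems coincide. The two extremals are therefore solutions (3.5) of the same system, with the same $\omega$. Both have $c_+=0$, because $\gamma<\gamma_c$. Hence $\pi=0$ just to the right of $\tau'$, a contradiction. So $\varphi$ is not an interior point of $\mathcal C(t_0,\delta)$. □

## 5. Examples

**Proposition 5.1.** *Let $q\ge1$ and $\kappa\notin\mathbb Z$. There is a problem with polynomial data, one control and one constraint of order $q$, whose unique solution satisfies* (A0)–(A3) *and has a singular point of index $\kappa$. If $\gamma>q$, then* (A4) *holds and $c_\pm\ne0$.*

**Proof.** Let $\rho:=\kappa+q$. On $[-1-\varepsilon,1+\varepsilon]$, take the state $(t,x,\dot x,\dots,x^{(q)})$ and the control $u=x^{(q+1)}$. Consider

$$\min\int\Big(\tfrac12u^2-(\rho+1)x\Big)\mathrm dt+\phi\qquad\text{subject to}\quad g:=\rho x-t\dot x\le0,$$

with a linear final cost $\phi$. We have $g^{(j)}=(\rho-j)x^{(j)}-t\,x^{(j+1)}$. So the order is $q$, $A=-t$, and the index at $t=0$ is $\rho-q=\kappa$. Writing $\mu$ for the measure $\mathrm d\eta$, stationarity in the interior reads

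$$(-1)^{q+1}x^{(2q+2)}+\rho\mu+\frac{\mathrm d}{\mathrm dt}(t\mu)=\rho+1.\tag{5.1}$$

On $(-1,1)$, the following pairs satisfy $g=0$ and solve (5.1) in the sense of distributions:

- if $\kappa<-q$: $x=0$ and $\mu=1+|t|^{-1-\rho}$;
- if $-q<\kappa<q+1$: $x=0$ and $\mu=1$;
- if $\kappa>q+1$: $x=\dfrac{(-1)^q(2\kappa-1)}{\rho(\rho-1)\cdots(\rho-2q-1)}\,|t|^\rho$ and $\mu=1+|t|^{\rho-2q-2}$.

Extend $\mu$ by zero, adding unit atoms at $\pm1$ if $q$ is even, and extend $x$ by solving (5.1). Near $\pm1$, the most singular term of $g^{(2q)}$ is $(-1)^{q+1}t^2\mu$. If $q$ is odd, the first discontinuous derivative of $g$ is $g^{(2q)}$, and it is negative just outside $[-1,1]$. If $q$ is even, it is $g^{(2q-1)}$, and it jumps by $-1$ at both points. In both cases $g<0$ for $1<|t|\le1+\varepsilon$, if $\varepsilon$ is small.

Choose the initial state to be that of $x$, and choose $\phi$ so that the final condition on the costate holds. Then $x$ is stationary. The problem is strictly convex in $u$, so $x$ is its unique solution.

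Assumptions (A0)–(A2) are clear, and so are (A4) and $c_\pm\ne0$ when $\gamma>q$. For (A3), a measure $\tilde\mu$ that annihilates every $v$ solves $\rho\tilde\mu+\frac{\mathrm d}{\mathrm dt}(t\tilde\mu)=0$ and vanishes for $|t|>1$. It therefore vanishes for $t\ne0$. It has no atom at $0$, because $\rho\neq0$. □

Theorems 3.1 and 4.1(i), applied to the example with $\kappa=\gamma_0+1$, give the following.

**Corollary 5.2.** *Let $q\ge1$ and let $\gamma_0>q$ be a noninteger. Consider the problems satisfying* (A0) *with $n=q+2$, one control and one constraint of order $q$. A nonempty open set of them has a local solution whose control has, at an interior point $\tau$ of a boundary arc, a nonzero singular term of order $|t-\tau|^\gamma$, with $\gamma$ close to $\gamma_0$. If $\gamma_0<q+1$, the density of the multiplier is unbounded at $\tau$.*

For $q=1$ the condition on the order is itself open. The set is then open among all problems of these dimensions that satisfy (A0).

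## 6. Final remark: Cases not covered

We have not treated integer indices, for which resonances can produce logarithmic terms or an atom at $\tau$. Mixed constraints and dynamics that are not affine in the control are also outside our framework. In the critical interval, Theorem 4.1(ii) shows that the arc generically breaks, but it does not describe the new contact set near $\tau$. We do not know whether linear independence is then generically restored, or whether contact points can accumulate at the singular point in a stable way.

## Appendix A

Consider a system

$$sX'=\mathcal F(s,X),\qquad X=(\xi,\omega),\tag{A.1}$$

with $\mathcal F$ smooth near the origin and $\mathcal F(0,(0,\omega))=0$. We identify $\omega$ with $(0,\omega)$. Let $M(\omega):=\mathcal F_X(0,\omega)$, and let $B(\omega)$ be its $(\xi,\xi)$ block. Assume that the eigenvalues of $B$ are real, that the largest one, $\gamma(\omega)$, is not an integer, and that the others, counted with multiplicity, are negative. If $\gamma>0$, let $E(\omega)$ be a smooth eigenvector of $M$ for $\gamma$.

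**Lemma A.1.** *There is a smooth map $\Theta(s,\sigma,\omega)$, defined near $0$, such that $\Theta(0,0,\omega)=\omega$ and*

$$\mathcal D\Theta=\mathcal F(s,\Theta),\qquad\mathcal D:=s\partial_s+\gamma(\omega)\,\sigma\partial_\sigma.\tag{A.2}$$

*It satisfies $\Theta_\sigma(0,0,\omega)=E(\omega)$ if $\gamma>0$, and it is independent of $\sigma$ if $\gamma<0$. On either side of $s=0$, the germs of solutions of* (A.1) *tending to $\omega$ are exactly $\Theta(s,c|s|^{\gamma(\omega)},\omega)$, with $c\in\mathbb R$ if $\gamma>0$ and $c=0$ if $\gamma<0$. For each $k$, on a neighborhood of $0$, $\Theta$ depends continuously in $C^k$ on $(\mathcal F,E)\in C^\infty$.*

**Proof.** *Existence.* Let $\gamma>0$; for $\gamma<0$, omit $\sigma$ in what follows. Fix an integer $N>\max(\gamma,1)$, and look for

$$\Theta=\sum_{i+j<N}\Theta_{ij}(\omega)s^i\sigma^j+\sum_{i+j=N}U_{ij}(s,\sigma,\omega)s^i\sigma^j,\qquad\Theta_{00}=\omega,\quad\Theta_{01}=E.$$

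For $(i,j)\neq(0,0),(0,1)$, the number $i+j\gamma$ is positive and different from $\gamma$. So $i+j\gamma-M$ is invertible, and the $\Theta_{ij}$ are determined recursively by requiring (A.2) up to degree $N-1$. By Taylor's formula, it then suffices to solve

$$(\mathcal D+i+j\gamma-M)U_{ij}=b_{ij}(s,\sigma,\omega)+Q(s,\sigma,\omega,U)\,U_{ij},\qquad i+j=N,$$

where $b_{ij}$ and $Q$ are smooth and $Q=0$ at $s=\sigma=0$.

For $i+j=N$, the spectrum of $i+j\gamma-M$ is positive. The operator on the left is therefore inverted by

$$b\mapsto\int_0^1\theta^{\,i+j\gamma-M}\,b(\theta s,\theta^\gamma\sigma,\omega)\,\frac{\mathrm d\theta}\theta.$$

This operator is bounded on $C^k$ of a box for every $k$, since derivatives in $\omega$ only produce powers of $\log\theta$.

Rescale $(s,\sigma)$ by a small factor $\delta$, which leaves $\mathcal D$ unchanged. For $\delta=0$ the right-hand side does not depend on $U$. The implicit function theorem thus gives a $C^k$ solution for small $\delta$, depending continuously on the data.

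The solutions for different $k$ agree near $s=\sigma=0$, by contraction in the uniform norm. By (A.2), $\Theta(s,\sigma,\omega)$ is obtained from $\Theta(\theta s,\theta^\gamma\sigma,\omega)$ by the flow of the smooth field $s\partial_s+\mathcal F\partial_X$. Hence $\Theta$ is $C^\infty$ on a fixed neighborhood of $0$.

*Uniqueness.* Let $X$ be a solution tending to $\omega$, say as $s\to0^+$. Then $s\xi'=(B(\omega)+o(1))\xi+O(s)$. In the variable $\log s$, the homogeneous equation has an exponential dichotomy, because $B$ is hyperbolic [6, Lecture 4]. The bounded function $\xi$ is therefore $O(s^\varepsilon)$ for some $\varepsilon\in(0,1)$. Since $\mathcal F=O(|\xi|+s)$, we also have $X-\omega=O(s^\varepsilon)$.

The difference $D$ of two such solutions thus satisfies $sD'=(M+O(s^\varepsilon))D$. In the variable $\log s$, this is an exponentially small perturbation of a system with constant coefficients. It has a fundamental system asymptotic to that of the unperturbed system ([5, Chapter IV], [7, Chapter X]). Hence a nonzero solution tending to $0$ exists only if $\gamma>0$, and it is then equivalent to $c\,s^\gamma E$ with $c\ne0$.

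Applied to $X-\Theta(s,0,\omega)$, this settles the case $\gamma<0$. If $\gamma>0$, it gives $c\in\mathbb R$ such that $X-\Theta(s,cs^\gamma,\omega)=o(s^\gamma)$. A second application shows that this difference is zero. □
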